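\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\SL}{\mathcal{SL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\varphi}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Pl}{\mathit{Pl}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Depth-bounded approximations of probability]{The Optimal Rate of Depth-bounded Approximations of Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baldi and Hosni proved that every probability function on a language with $n$ propositional variables is the limit of a hierarchy of depth-bounded Belief functions. We determine how fast such a hierarchy can converge when, as in their definition, it may branch on arbitrary sentences. Every probability function has a single hierarchy whose error at depth $k<n$ is $O((1-k/n)\sqrt{s})$ on every sentence of length $s$, and whose worst-case errors, summed over all depths, exceed the Shannon entropy by at most a constant. The first bound, capped at $1$, is optimal up to a constant factor for the uniform distribution. The second is optimal up to an additive constant for every probability function. The bounds concern depth only: the sentences used for branching may be very long.
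\end{abstract}

\maketitle

\section{Introduction and motivation}

An agent whose degrees of belief form a probability function is certain of every tautology, however hard it is to prove. Baldi and Hosni \cite{BH} propose a less demanding model, built on the Depth-bounded Boolean logics of \cite{DFG}. Their agent reasons by cases, nesting at most $k$ binary case distinctions, and spreads a unit of mass over the resulting cases. Her belief $B_k(\f)$ is the mass of the cases in which $\f$ follows without any further case distinction.

The main result of \cite{BH}, Theorem 1 there, says that for each probability function $P$ the cases can be chosen so that $B_k(\f)$ tends to $P(\f)$ for all $\f$. Its proof branches on the $n$ variables of the language and reaches $P$ at depth $n$. This gives no guarantee to an agent who stops earlier. In fact, for that hierarchy, a tautology of length less than $5n$ has belief $0$ at every depth below $n$ (Remark \ref{rem:variables}). A small example shows that the choice of cases matters.

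\begin{example}
A fair coin is tossed $n\geq4$ times, and an agent of depth $n-1$ considers the outcomes. If she branches on the tosses in order, she has belief $0$ both in heads and in tails on the last toss. She may instead let the first $\lfloor\log_2 n\rfloor-1$ outcomes select which later toss to skip. Then each toss is left unresolved with probability less than $4/n$.
\end{example}

The example treats one distribution, one depth, and sentences about a single toss. We ask what can be achieved for an arbitrary distribution, at all depths and for all sentences at once.

\subsection{Outline of the paper and summary of results}
Section \ref{sec:seq} recalls the framework. Section \ref{sec:part} constructs nested partitions of the valuations on whose cells short sentences are usually constant. Section \ref{sec:main} turns them into depth-bounded Belief functions. Section \ref{sec:lower} proves the matching lower bounds, and Section \ref{sec:concl} lists what remains open.

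Write $|\f|$ for the length of $\f$ and $H(P)$ for the entropy of $P$. Theorem \ref{thm:main} provides, for each $P$ on $n$ variables, one hierarchy which starts from no information, reaches $P$ by depth $2n$, and satisfies
\begin{gather}
0\leq P(\f)-B_k(\f)\leq 2^{16}\Big(1-\frac kn\Big)\sqrt{|\f|}\qquad\text{for all $\f$ and all $k<n$},\label{eq:rate}\\
\sum_{k\geq0}\ \sup_\f\big(P(\f)-B_k(\f)\big)\leq H(P)+13.\label{eq:entropy}
\end{gather}
Theorem \ref{thm:lower} concerns all hierarchies which start from no information and converge to $P$. For uniform $P$ the rate \eqref{eq:rate}, capped at $1$, is best possible up to a constant factor. For every $P$ the sum in \eqref{eq:entropy} is at least $H(P)-1$. In particular, for $s\geq3$ and $\varepsilon<1/64$, the worst-case depth needed to approximate all sentences of length at most $s$ within $\varepsilon$ is $n-\Theta(\varepsilon n/\sqrt s)$, up to rounding. On the other hand, by \eqref{eq:entropy}, depth $(H(P)+13)/\varepsilon$ suffices for all sentences, however large $n$ is.

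Our hierarchies satisfy the definition used in \cite[Theorem 1]{BH}, including the absence of deep contradictions. The improvement has two costs. We branch on compound sentences, and exact agreement with $P$ is guaranteed at depth $2n$ instead of $n$. Remarks \ref{rem:variables} and \ref{rem:exact} show that neither branching on variables alone nor exactness at depth $n$ is compatible with \eqref{eq:rate} in general. We claim nothing about running time.

Depth-bounded approximations were also studied in \cite{BDH} for probability, in \cite{BH20} for Dempster--Shafer Belief functions and in \cite{BH21} for qualitative probability. We know of no earlier rate of convergence in this line of work. The closest quantitative results come from circuit complexity. By the shrinkage theorem of H{\aa}stad \cite{Has98}, in the sharp form due to Tal \cite{Tal}, a formula of size $s$ stays non-constant with probability $O(\rho\sqrt s)$ if each variable is left free with probability $\rho$ and is otherwise fixed uniformly at random. Filmus, Meir and Tal \cite{FMT} extend shrinkage to certain random projections. The bound is false if the fixed values are drawn from an arbitrary $P$: when $P$ makes all variables true, a conjunction of $s$ variables stays non-constant with probability $1-(1-\rho)^s$. We recover the square root for every $P$ by fixing a few more variables adaptively. This follows the pattern of the multi-switching lemmas for bounded-depth circuits \cite{Has14,IMP}.

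The link between entropy and the number of binary questions goes back to Shannon \cite{Sha}, and we use the alphabetic code of Gilbert and Moore \cite{GM}. What \eqref{eq:entropy} adds is that the entropy is attained with $0$-depth inference, and by the same hierarchy which attains \eqref{eq:rate}.

\section{Bounded sequences and their error}\label{sec:seq}

Let $\SL$ be the set of sentences built from $p_1,\dots,p_n$ with $\neg,\wedge,\vee$. The constant $\bot$ only marks contradictions; inside a sentence it is read as $p_1\wedge\neg p_1$. The \emph{length} $|\f|$ counts occurrences of variables and connectives. We write $\Omega=\{0,1\}^n$ for the set of valuations and $[\f]$ for the set of models of $\f$. The symbol $*$ stands for the empty information, with $[*]=\Omega$. A probability function $P$ on $\SL$ is identified with a distribution on $\Omega$, and $H(P)=\sum_xP(x)\log(1/P(x))$. Logarithms are to base $2$.

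The relation $\vdash_0$ is derivability by the following rules, together with their variants for the other argument of $\wedge$ and $\vee$:
\begin{gather*}
\frac{\f\quad\psi}{\f\wedge\psi}\qquad
\frac{\neg\f}{\neg(\f\wedge\psi)}\qquad
\frac{\f}{\f\vee\psi}\qquad
\frac{\neg\f\quad\neg\psi}{\neg(\f\vee\psi)}\qquad
\frac{\f}{\neg\neg\f}\qquad
\frac{\f\quad\neg\f}{\bot}\\[1ex]
\frac{\f\wedge\psi}{\f}\qquad
\frac{\neg(\f\wedge\psi)\quad\f}{\neg\psi}\qquad
\frac{\f\vee\psi\quad\neg\f}{\psi}\qquad
\frac{\neg(\f\vee\psi)}{\neg\f}\qquad
\frac{\neg\neg\f}{\f}\qquad
\frac{\bot}{\f}
\end{gather*}
It is transitive and classically sound. Below, ``derives'' refers to $\vdash_0$ and ``consistent'' to classical logic. We say that $\alpha$ \emph{decides} $\f$ if it derives $\f$ or $\neg\f$. Induction on sentences, using the first row of rules, gives:
\begin{enumerate}
\item[(V)] If $\alpha$ derives the $n$ literals true at $x\in\Omega$, then it derives every sentence true at $x$ and the negation of every sentence false at $x$.
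\end{enumerate}

The next two definitions are those of \cite{BH}, for the initial support $\{*\}$.

\begin{definition}
A \emph{DBT-sequence} is a sequence of trees $(T_k)_{k\geq0}$ in which $T_0$ is the single node $*$, and $T_k$ arises from $T_{k-1}$ by branching one or more nodes of depth $k-1$. To \emph{branch} $\alpha$ on $\beta\in\SL$ is to give it the children $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$, or $\beta$ and $\neg\beta$ if $\alpha=*$. The sentence $\beta$ may depend on $\alpha$. The sequence is \emph{free of deep contradictions} if every inconsistent node derives $\bot$.
\end{definition}

The set $\Le(T_k)$ of leaves has at most $2^k$ elements. Exactly one of them is true at a given $x\in\Omega$, and we call it $\alpha_k(x)$.

\begin{definition}
A \emph{DBM-sequence based on $\{*\}$} is a DBT-sequence free of deep contradictions, together with probability distributions $m_k$ on $\Le(T_k)$. These vanish on the leaves deriving $\bot$. A leaf which is not branched keeps its mass, and one which is branched divides it between its children. The associated \emph{Belief} and \emph{Plausibility functions} are
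\[
B_k(\f)=m_k\{\alpha:\alpha\vdash_0\f,\ \alpha\nvdash_0\bot\},\qquad
\Pl_k(\f)=m_k\{\alpha:\alpha\nvdash_0\neg\f\}.
\]
The sequence \emph{approximates} $P$ if $\lim_kB_k(\f)=P(\f)$ for all $\f\in\SL$.
\end{definition}

A child derives whatever its parent does, so $B_k(\f)$ is nondecreasing in $k$. We first note that only the trees have to be chosen.

\begin{lemma}\label{lem:basic}
If a DBM-sequence based on $\{*\}$ approximates $P$, then $m_k(\alpha)=P(\alpha)$ for all $\alpha\in\Le(T_k)$. Conversely, these masses turn any DBT-sequence free of deep contradictions into a DBM-sequence. For it we have $B_k\leq P\leq\Pl_k$ and
\begin{gather}
P(\f)-B_k(\f)=\sum_{\alpha\in\Le(T_k),\ \alpha\nvdash_0\f}P(\alpha\wedge\f),\label{eq:error}\\
\Pl_k(\f)-B_k(\f)=1-B_k(\f)-B_k(\neg\f)=P(U_k(\f)),\label{eq:gap}
\end{gather}
where $U_k(\f)$ is the set of $x$ such that $\alpha_k(x)$ does not decide $\f$.
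\end{lemma}
\begin{proof}
The first claim is trivial for $k=0$. For $k\geq1$, monotone convergence gives $m_k(\alpha)\leq B_k(\alpha)\leq P(\alpha)$. Both $m_k$ and $P$ sum to $1$ over the leaves, so equality holds.

For the converse, the conditions on masses follow from the additivity of $P$. By soundness, a leaf deriving $\f$ has $P(\alpha)=P(\alpha\wedge\f)$, and a leaf deriving both $\f$ and $\neg\f$ has mass $0$. This gives \eqref{eq:error}, \eqref{eq:gap} and $\Pl_k(\f)=1-B_k(\neg\f)\geq P(\f)$.
\end{proof}

\section{Small partitions with small boundaries}\label{sec:part}

In this section we set derivability aside. If $\A$ is a partition of a set and $f$ is a function on that set, the \emph{boundary} $\partial_\A f$ is the union of the cells on which $f$ is not constant. For a sentence we use its truth function. Refining $\A$ can only shrink the boundary.

For $f\colon\{0,1\}^m\to\{1,-1\}$, let $L(f)$ be the least number of occurrences of variables in a formula over $\neg,\wedge,\vee$ which is true exactly where $f=1$. For constant $f$ put $L(f)=0$. Fixing variables does not increase $L$. We use the following consequence of the correspondence of Karchmer and Wigderson \cite{KW}:
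\begin{enumerate}
\item[(KW)] The set $f^{-1}(1)\times f^{-1}(-1)$ has a partition into at most $L(f)$ nonempty products $X\times Y$, for each of which some coordinate $i$ satisfies $x_i\neq y_i$ for all $x\in X$, $y\in Y$.
\end{enumerate}

For a set $S$ of coordinates, let $x^S$ be $x$ with the coordinates in $S$ flipped, and put
\[
\Delta_Sf(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A).
\]
Let $M_r(f)$ be the $2^m\times2^m$ matrix whose entry at $(x,x^S)$ is $1$ if $|S|=r$ and $\Delta_Sf(x)\neq0$, and is $0$ otherwise. It is symmetric, and $M_0(f)$ is the identity. We write $\|\cdot\|$ for the Euclidean operator norm. The norm of a nonnegative matrix does not increase when we pass to a submatrix or to an entrywise smaller nonnegative matrix.

Our first tool is an estimate for these matrices. The bound on $M_1$ is due to Koutsoupias \cite{Kou}, and the way (KW) is used comes from Laplante, Lee and Szegedy \cite{LLS}.

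\begin{lemma}\label{lem:spectral}
If $L\geq1$, $L(f)\leq L$ and $0<q\leq1/(8\sqrt L)$, then
\[
\sum_{r\geq1}q^r\|M_r(f)\|\leq2q\sqrt L.
\]
\end{lemma}
\begin{proof}
Let $N_r$ be the supremum of $\|M_r(f)\|$ over all $m$ and all $f$ with $L(f)\leq L$. We claim that
\begin{equation}\label{eq:rec}
N_1\leq\sqrt L,\qquad N_r\leq2\sqrt L\,N_{r-1}+\sum_{a=1}^{r-1}N_aN_{r-a}\quad(r\geq2).
\end{equation}
Fix such an $f$ and $r\geq1$. Write $M_r(f)=M^{=}+M^{\neq}$, separating the entries $(x,y)$ with $f(x)=f(y)$ from the others.

For $M^=$ we use the product rule
\[
\Delta_S(fg)(x)=\sum_{A\subseteq S}\Delta_Af(x)\,\Delta_{S\setminus A}g(x^A).
\]
To verify it, expand the right side. For $B\subseteq C\subseteq S$ the coefficient of $f(x^B)g(x^C)$ is $(-1)^{|S\setminus C|}\sum_{B\subseteq A\subseteq C}(-1)^{|A\setminus B|}$, which vanishes unless $B=C$. Since $f^2=1$, for $|S|=r$ the rule gives
\[
0=\big(f(x)+f(x^S)\big)\Delta_Sf(x)+\sum_{\emptyset\neq A\subsetneq S}\Delta_Af(x)\,\Delta_{S\setminus A}f(x^A).
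\]
If $M^=$ has a $1$ at $(x,x^S)$, the first term is nonzero, and hence so is some term of the sum. Therefore $M^=\leq\sum_{a=1}^{r-1}M_a(f)M_{r-a}(f)$ entrywise. In particular $M^==0$ when $r=1$.

The norm of $M^{\neq}$ equals that of its block $G$ on $f^{-1}(1)\times f^{-1}(-1)$. Take a product $X\times Y$ from (KW), with coordinate $i$, and let $G_{X,Y}$ be the corresponding submatrix. If $r=1$, it has at most one $1$ in each row and column, so its norm is at most $1$. Suppose $r\geq2$. Let $f_0,f_1$ result from fixing coordinate $i$ to $0,1$, and let $x'$ be $x$ with this coordinate deleted. Coordinate $i$ is constant on $X$ and on $Y$, so deletion is injective on each. If $x\in X$ and $x^S\in Y$, then $i\in S$ and
\[
\Delta_Sf(x)=\pm\big(\Delta_{S\setminus\{i\}}f_1(x')-\Delta_{S\setminus\{i\}}f_0(x')\big).
\]
So $G_{X,Y}$ is entrywise at most a submatrix of $M_{r-1}(f_0)+M_{r-1}(f_1)$, and its norm is at most $2N_{r-1}$.

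Let $c$ be the bound just found for the norms $\|G_{X,Y}\|$. For unit vectors $u,v$ with restrictions $u_X,v_Y$, the Cauchy--Schwarz inequality gives
\[
|u^{\mathsf T}Gv|\leq c\sum_{X\times Y}\|u_X\|\,\|v_Y\|
\leq c\sqrt L\Big(\sum_{X\times Y}\|u_X\|^2\|v_Y\|^2\Big)^{1/2}=c\sqrt L.
\]
This proves \eqref{eq:rec}.

Put $z=1/(8\sqrt L)$ and $\sigma_t=\sum_{r=1}^tN_rz^r$. By \eqref{eq:rec}, $\sigma_t\leq\frac18+\frac14\sigma_{t-1}+\sigma_{t-1}^2$. Since $\sigma_0=0$, induction gives $\sigma_t\leq\frac14$ for all $t$. For $q\leq z$ it follows that $\sum_{r\geq1}N_rq^r\leq q/(4z)=2q\sqrt L$.
\end{proof}

We now bring in an arbitrary distribution. Call a set $J\subseteq\{1,\dots,m\}$ \emph{$\rho$-random} if it contains each coordinate independently with probability $\rho$. A \emph{$J$-partition} is a partition of $\{0,1\}^m$ into subcubes, each of which fixes all coordinates outside $J$. Given one, let $Q(y)$ be the set of coordinates \emph{in} $J$ which are fixed in the cell of $y$. In the next lemma $Q$ is measured under the uniform distribution, which controls the number of cells, while boundaries are measured under the given one.

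\begin{lemma}\label{lem:one}
Let $\nu$ be a distribution on $\{0,1\}^m$ and $0<\rho\leq1/128$. There is a random pair $(J,\D)$, where $J$ is $\rho$-random and $\D$ is a $J$-partition, such that:
\begin{enumerate}[(i)]
\item $\E\,16^{|Q(y)|}\leq2$, where $y$ is uniform and independent of $(J,\D)$;
\item $\E\,\nu(\partial_\D f)\leq192\rho\sqrt{L(f)}$ for every $f\colon\{0,1\}^m\to\{1,-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=16\rho$. There are finitely many pairs $(J,\D)$, and the laws for which $J$ is $\rho$-random and (i) holds form a compact convex set. By the minimax theorem it suffices to fix a distribution $\mu$ on the non-constant functions and to find such a law with
\begin{equation}\label{eq:avg}
\sum_fw(f)\,\E\,\nu(\partial_\D f)\leq12q,\qquad\text{where } w(f)=\mu(f)/\sqrt{L(f)}.
\end{equation}

\emph{The partition.} Call a non-constant $f$ \emph{short} if $8q\sqrt{L(f)}\leq1$. The other non-constant functions have total $w$-weight at most $8q$. For a subcube $Z$, let $W(Z)$ be the total weight of the short functions which are not constant on $Z$.

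Choose a $\rho$-random $J$ and start with the subcubes whose free coordinates are exactly $J$. Treat each current subcube $Z$ as follows. If $W(Z)\leq4q$, make it a cell of $\D$. Otherwise choose a short $f$ which is not constant on $Z$, with probability $w(f)/W(Z)$. Write $f|_Z$ as a multilinear real polynomial, and let $S$ be the set of variables of its lexicographically first monomial of maximum degree. Split $Z$ by fixing the coordinates in $S$ in all ways, and continue with the pieces. (Splitting on such monomials is an idea of Nisan and Smolensky; see \cite{BW}.) Here $S\neq\emptyset$, so the process ends. Moreover
\begin{equation}\label{eq:top}
\Delta_Sf(x)\neq0\quad\text{for every }x\in Z,
\end{equation}
because up to sign this value is the coefficient of the chosen monomial.

On each cell of $\D$ the non-constant functions have total weight at most $4q+8q$. This gives \eqref{eq:avg}, whatever $\nu$ is.

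\emph{Proof of (i).} Fix $y$. Its \emph{history} is the sequence $(f_1,S_1),\dots,(f_t,S_t)$ of the choices made at the subcubes $Z_1\supset\dots\supset Z_t$ which contain $y$ and are split. Thus $Q(y)$ is the disjoint union of the $S_i$. Define $y^{(t)}=y$ and $y^{(i-1)}=(y^{(i)})^{S_i}$. The coordinates in $S_{i+1},\dots,S_t$ are free in $Z_i$, so $y^{(i)}\in Z_i$. By \eqref{eq:top}, a sequence can be the history of $y$ only if
\begin{equation}\label{eq:walk}
\Delta_{S_i}f_i(y^{(i)})\neq0\qquad(i=1,\dots,t).
\end{equation}
This condition does not involve $J$.

A given sequence with disjoint $S_i$ also requires $S_1\cup\dots\cup S_t\subseteq J$, which has probability $\prod_i\rho^{|S_i|}$. Given any such $J$, its choices are made with probability at most $\prod_iw(f_i)/(4q)$. Its contribution to the expectation of $16^{|Q(y)|}$ is therefore at most $\prod_iq^{|S_i|}w(f_i)/(4q)$. The sum of these products over the sequences of length $t$ satisfying \eqref{eq:walk} is at most the sum of row $y$ of $K^t$, where
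\[
K=\sum_{f\text{ short}}\frac{w(f)}{4q}\sum_{r\geq1}q^rM_r(f).
\]
Lemma \ref{lem:spectral} gives $\|K\|\leq\frac12\sum_f\mu(f)=\frac12$. Averaging over $y$, with $\mathbf 1$ the all-ones vector, we obtain
\[
\E\,16^{|Q(y)|}\leq\sum_{t\geq0}2^{-m}\,\mathbf 1^{\mathsf T}K^t\mathbf 1\leq\sum_{t\geq0}\|K\|^t\leq2.\qedhere
\]
\end{proof}

A hierarchy needs partitions at many scales, and they must refine one another. The next lemma achieves this with no loss depending on the number of scales.

\begin{lemma}\label{lem:nested}
Let $\nu$ be a distribution on $\{0,1\}^m$, and let $0<\rho_1<\dots<\rho_h\leq1/128$ satisfy $\rho_{j+1}=8\rho_j$. There are random partitions $\A_1,\dots,\A_h$, each refining the next, such that for all $j$ and $f$
\[
\E|\A_j|\leq\sqrt2\cdot2^me^{-3\rho_jm/8},\qquad
\E\,\nu(\partial_{\A_j}f)\leq192\rho_j\sqrt{L(f)}.
\]
\end{lemma}
\begin{proof}
We draw pairs $(J_j,\D_j)$ for $j=h,\dots,1$. The set $J_h$ is $\rho_h$-random. For $j<h$, form $J_j$ by keeping each element of $J_{j+1}$ with probability $1/8$, independently of all else, so that $J_j$ is $\rho_j$-random. Draw $\D_j$ from its conditional law given $J_j$ in Lemma \ref{lem:one}. Let $\A_j$ be the common refinement of $\D_j,\dots,\D_h$. The bound on boundaries is inherited from $\D_j$.

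Let $y$ be uniform and independent of these choices. Let $Q_j$ be the set $Q(y)$ for $(J_j,\D_j)$, and put $V_j=J_j\cap\bigcup_{i\geq j}Q_i$. The cell of $y$ in $\A_j$ is a subcube with free coordinates $J_j\setminus V_j$.

We show by downward induction that $\E\,4^{|V_j|}\leq2$. This holds for $V_h=Q_h$. For $j<h$ we have $V_j=(V_{j+1}\cap J_j)\cup Q_j$, and the way $J_j$ is formed gives
\[
\E\,16^{|V_{j+1}\cap J_j|}=\E\,(1+15/8)^{|V_{j+1}|}\leq\E\,4^{|V_{j+1}|}\leq2.
\]
Since also $\E\,16^{|Q_j|}\leq2$, the Cauchy--Schwarz inequality yields $\E\,4^{|V_j|}\leq2$.

The number of cells is the sum, over all points, of the reciprocal of the size of their cell. Hence
\[
\E|\A_j|=2^m\,\E\,2^{|V_j|-|J_j|}\leq2^m\big(\E\,4^{|V_j|}\big)^{1/2}\big(\E\,4^{-|J_j|}\big)^{1/2}.
\]
Finally, $\E\,4^{-|J_j|}=(1-3\rho_j/4)^m\leq e^{-3\rho_jm/4}$.
\end{proof}

It remains to remove the randomness. From now on $d_j=8^j$, and $h$ is the number of integers $j\geq1$ with $d_j\leq n/4096$.

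\begin{proposition}\label{prop:part}
For every distribution $P$ on $\Omega$ there are partitions $\A_1,\dots,\A_h$ of $\Omega$, each refining the next, such that for all $j$ and all $\f\in\SL$
\[
|\A_j|\leq2^{n-2d_j},\qquad P(\partial_{\A_j}\f)\leq\frac{6144\,d_j\sqrt{|\f|}+1}{n}.
\]
\end{proposition}
\begin{proof}
We may assume $h\geq1$, so $n\geq2^{15}$. Let $m=\lfloor n/2\rfloor\geq n/3$ and $\rho_j=32d_j/n\leq1/128$. Divide $\Omega$ into \emph{blocks}, copies of $\{0,1\}^m$, by fixing the first $n-m$ coordinates. Call a block \emph{heavy} if its probability exceeds $n^{-6}$, and \emph{light} otherwise.

Partition heavy blocks into singletons at every level. This uses at most $n^62^{n/2}\leq2^{n-2d_j-1}$ cells. In each light block, independently, apply Lemma \ref{lem:nested} to $P$ conditioned on the block, or to any distribution if the block is null.

The expected number of level-$j$ cells in light blocks is at most $\sqrt2\cdot2^ne^{-4d_j}\leq\sqrt2\cdot2^{n-5d_j}$. By Markov's inequality, the probability that this number exceeds $2^{n-2d_j-1}$ for some $j$ is at most $\sum_{j\geq1}2\sqrt2\cdot2^{-3d_j}<1/2$.

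Fix $j$ and $\f$. On each block, $\f$ defines a function $f$ with $L(f)\leq|\f|$. So $P(\partial_{\A_j}\f)$ has mean at most $192\rho_j\sqrt{|\f|}=6144\,d_j\sqrt{|\f|}/n$. It is a sum of independent variables, one for each light block $Z$, with values in $[0,P(Z)]$, and $\sum_ZP(Z)^2\leq n^{-6}$. By Hoeffding's inequality it exceeds its mean by more than $1/n$ with probability at most $e^{-2n^4}$.

The required bound is trivial when $|\f|>n^2$. Writing sentences in Polish notation shows that at most $(n+4)^{n^2}$ have length at most $n^2$. Since $h(n+4)^{n^2}e^{-2n^4}<1/2$, some outcome meets all the requirements.
\end{proof}

\section{Approximating probability functions at the optimal rate}\label{sec:main}

Two steps lead from Proposition \ref{prop:part} to a DBM-sequence. The cells must be reached by binary branchings, and what is true throughout a cell must be derivable there.

A \emph{binary chain} is a sequence of partitions $\Cc_0=\{\Omega\},\Cc_1,\Cc_2,\dots$ of $\Omega$, eventually into singletons, in which each cell of $\Cc_k$ is a union of at most two cells of $\Cc_{k+1}$. The first step adapts the code of \cite{GM}.

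\begin{lemma}\label{lem:code}
Let $P$ and $\A_1,\dots,\A_h$ be as in Proposition \ref{prop:part}. There is a binary chain such that:
\begin{enumerate}[(i)]
\item $\Cc_{n-d_j}$ refines $\A_j$ for $j=1,\dots,h$;
\item $\{x\}\in\Cc_k$ whenever $k\geq\min\{n,\log(1/P(x))\}+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
As the partitions are nested, we can list $\Omega$ as $u_1,\dots,u_{2^n}$ so that each cell of each $\A_j$ is an interval of the list. Put $\eta(x)=(P(x)+2^{-n})/8$ and $t(u_1)=0$. Given $t(u_i)$, consider the number $t(u_i)+\eta(u_i)+\eta(u_{i+1})$. If no $\A_j$ separates $u_i$ from $u_{i+1}$, let $t(u_{i+1})$ be this number. Otherwise take the largest $j$ for which $\A_j$ separates them, and obtain $t(u_{i+1})$ by rounding the number up to a multiple of $2^{d_j-n}$. Then $t$ increases along the list, and
\[
t(u_{2^n})\leq2\sum_x\eta(x)+\sum_j|\A_j|\,2^{d_j-n}\leq\frac12+\sum_{j\geq1}2^{-d_j}<1.
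\]
Let $\Cc_k$ partition $\Omega$ according to the value of $\lfloor2^kt(x)\rfloor$.

If $a<b$ and $\A_j$ separates $u_a$ from $u_b$, it separates $u_i$ from $u_{i+1}$ for some $a\leq i<b$. Then $t(u_{i+1})$ is a multiple of $2^{d_j-n}$ lying in $(t(u_a),t(u_b)]$. This proves (i). For $y\neq x$ we have $|t(x)-t(y)|\geq\eta(x)$, so $\{x\}\in\Cc_k$ once $2^{-k}\leq\eta(x)$. This proves (ii).
\end{proof}

For the second step, we write the relevant consequences of all the cases into one sentence and branch on it first. If that sentence were a tautology, its negation could be a deep contradiction. We therefore make it false on a subcube $R$ of small probability, and resolve $R$ separately.

\begin{lemma}\label{lem:real}
Let $n\geq4$, let $P$ be a distribution on $\Omega$, let $(\Cc_k)$ be a binary chain and let $\Pi\subseteq\SL$ be finite. There are a set $R\subseteq\Omega$ with $P(R)\leq4/n$ and a DBT-sequence free of deep contradictions such that:
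\begin{enumerate}[(i)]
\item if $x\notin R$, then $\alpha_{k+1}(x)$ decides each $\f\in\Pi$ which is constant on the cell of $x$ in $\Cc_k$;
\item if $x\notin R$ and $\{x\}\in\Cc_k$, then $\alpha_{k+1}(x)$ decides every sentence;
\item if $x\in R$, then $\alpha_{2n}(x)$ decides every sentence.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Pi$ contains all variables, so that (ii) follows from (i) and (V). Let $r=\lfloor\log n\rfloor-1\geq1$. Among the $2^r$ subcubes obtained by fixing $p_1,\dots,p_r$, let $R$ be one of least probability. Then $P(R)\leq2^{-r}<4/n$.

\emph{The branching sentences.} Form a finite binary tree of sets with root $\Omega\setminus R$. If $Z$ has at least two elements, take the least $k$ such that $Z$ is not contained in a cell of $\Cc_k$. Then $Z$ meets exactly two cells of $\Cc_k$, and the two intersections $Z',Z''$ are its children. By induction, a set of depth $k$ in this tree lies in a cell of $\Cc_k$.

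Let $\theta_Z$ be the conjunction of $p_1\vee\neg p_1$ with all members of $\Pi\cup\{\neg\f:\f\in\Pi\}$ which are true throughout $Z$. Define
\[
\beta_Z=\begin{cases}\theta_Z&\text{if $Z$ is a singleton},\\
\theta_Z\wedge(\beta_{Z'}\vee\beta_{Z''})&\text{otherwise}.\end{cases}
\]
Since $\Pi$ contains the variables, induction from the singletons gives $[\beta_Z]=Z$. Branch $*$ on $\beta_{\Omega\setminus R}$.

\emph{The positive side.} To each set $Z$ of depth $k$ we attach a node $\gamma_Z$ of depth $k+1$ with $[\gamma_Z]=Z$ and $\gamma_Z\vdash_0\beta_Z$. We start from $\gamma_{\Omega\setminus R}=\beta_{\Omega\setminus R}$. If $Z$ is not a singleton, branch $\gamma_Z$ on $\beta_{Z'}$. The first child has model set $Z'$ and derives $\beta_{Z'}$. The second has model set $Z''$. It derives $\beta_{Z'}\vee\beta_{Z''}$ and $\neg\beta_{Z'}$, and hence $\beta_{Z''}$. These children are $\gamma_{Z'}$ and $\gamma_{Z''}$.

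All these nodes are consistent. For $x\notin R$, the node reached by depth $k+1$ is $\gamma_Z$, where $x\in Z$ and $Z$ has depth $k$ or is a singleton. In both cases $Z$ lies in the cell of $x$ in $\Cc_k$. As $\gamma_Z\vdash_0\theta_Z$, we obtain (i).

\emph{The negative side.} The node $\neg\beta_{\Omega\setminus R}$ has model set $R$. Below it, branch on $p_{r+1},\dots,p_n$ in turn. All the resulting nodes are consistent. Each of the last ones has a single model $x\in R$ and derives the last $n-r$ literals of $x$. We must still derive the first $r$.

A \emph{prefix of order $i$}, for $1\leq i\leq r$, is a left-associated conjunction of literals on $p_1,\dots,p_i$, in this order. There are $2^{r+1}-2\leq n-2$ prefixes. List those which are false at $x$, with higher orders first. Branch on them one after another, always continuing from the negative child, whose only model is again $x$. We check that each positive child $\alpha\wedge\tau$ derives $\bot$.
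\begin{itemize}
\item If $\tau$ has order $r$, then $\alpha\wedge\tau$ derives all literals of a valuation $y\neq x$. As $\alpha$ is false at $y$, it derives $\neg\alpha$ by (V). It also derives $\alpha$.
\item If $\tau$ has order $i<r$, both its extensions of order $i+1$ came earlier in the list. So $\alpha$ derives $\neg(\tau\wedge p_{i+1})$ and $\neg(\tau\wedge\neg p_{i+1})$. With $\tau$ these yield $\neg p_{i+1}$ and $\neg\neg p_{i+1}$.
\end{itemize}
Let $\ell_i$ be the literal on $p_i$ true at $x$, and $\bar\ell_i$ the opposite literal. The last negative child derives $\neg\bar\ell_1$, and hence $\ell_1$. For $i=2,\dots,r$ in turn, it derives $\ell_i$ from $\ell_1\wedge\dots\wedge\ell_{i-1}$ and $\neg(\ell_1\wedge\dots\wedge\ell_{i-1}\wedge\bar\ell_i)$. By (V) it decides every sentence. Its depth is at most $1+(n-r)+(n-2)\leq2n$, which gives (iii).

We now have a finite tree without deep contradictions, whose consistent leaves decide every sentence. Only consistent nodes were branched, so some deepest leaf is consistent. Branch it on $p_1$. One child derives $\bot$, and we repeat the step on the other indefinitely. Let $T_k$ be the truncation of the resulting tree at depth $k$.
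\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a probability function on a language with $n\geq1$ variables. There is a DBM-sequence based on $\{*\}$ such that $B_k\leq P\leq\Pl_k$ for all $k$, and:
\begin{enumerate}[(a)]
\item for all $k<n$ and all $\f\in\SL$,
\[
\Pl_k(\f)-B_k(\f)\leq2^{16}\Big(1-\frac kn\Big)\sqrt{|\f|}\,;
\]
\item $\displaystyle\sum_{k\geq0}\ \sup_{\f\in\SL}\big(\Pl_k(\f)-B_k(\f)\big)\leq H(P)+13$;
\item $B_k=P=\Pl_k$ for all $k\geq2n$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $n\leq3$, branch on all variables, continue as at the end of the last proof, and use the masses $P(\alpha)$. Then (a) is trivial, and $B_n=P$ gives (b) and (c).

Let $n\geq4$. Take the partitions of Proposition \ref{prop:part} and the chain of Lemma \ref{lem:code}. Apply Lemma \ref{lem:real} with $\Pi$ the set of sentences of length at most $n^2$, and put $m_k(\alpha)=P(\alpha)$. By Lemma \ref{lem:basic} this is a DBM-sequence with $B_k\leq P\leq\Pl_k$, and we have to bound $P(U_k(\f))$.

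For (a), put $d=n-k\geq1$. If $|\f|>n^2$ or $d\geq n/2^{16}$, the right side is at least $1$. Otherwise let $j\geq1$ be least with $d_j>d$. Then $d_j\leq8d<n/4096$, so $j\leq h$. Since $k-1\geq n-d_j$, the partition $\Cc_{k-1}$ refines $\A_j$. By Lemma \ref{lem:real}(i), $U_k(\f)\subseteq R\cup\partial_{\A_j}\f$. Therefore
\[
P(U_k(\f))\leq\frac{4+6144\cdot8d\sqrt{|\f|}+1}{n}\leq2^{16}\,\frac dn\sqrt{|\f|}.
\]

For (b) and (c), let $D(x)$ be the least $k$ such that $\alpha_k(x)$ decides every sentence. On $R$ we have $D(x)\leq2n$. Outside $R$, Lemmas \ref{lem:code}(ii) and \ref{lem:real}(ii) give
\[
D(x)\leq\min\{n,\lceil\log(1/P(x))\rceil\}+4\leq2n.
\]
This proves (c). Also $U_k(\f)\subseteq\{x:D(x)>k\}$ for every $\f$. So the sum in (b) is at most
\[
\sum_xP(x)D(x)\leq H(P)+5+2nP(R)\leq H(P)+13.\qedhere
\]
\end{proof}

The terms of the sum in (b) are nonincreasing. Hence the error at depth $k$ is at most $(H(P)+13)/(k+1)$ on every sentence.

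\begin{remark}\label{rem:size}
The branching sentences above contain $2^{O(n^2\log n)}$ distinct subsentences. An agent who needs (a) only for a finite set $\Pi$, containing the variables and having $N$ distinct subsentences, can use that set in Lemma \ref{lem:real}. There are fewer than $2^{n+1}$ sets $Z$, so the count drops to $O(2^nN)$, and (b) and (c) still hold. For comparison, the tree of depth $n$ in \cite[Theorem 1]{BH} has $2^n$ leaves.
\end{remark}

\section{When the approximation cannot be improved}\label{sec:lower}

The lower bounds use only the soundness of $\vdash_0$, once the masses are known. They hold however long the branching sentences are.

\begin{theorem}\label{thm:lower}
Let a DBM-sequence based on $\{*\}$ approximate a probability function $P$ on $n$ variables.
\begin{enumerate}[(a)]
\item If $P$ is uniform, then for all $k<n$ and $s\geq3$ there is a sentence $\f$ with $|\f|\leq s$ and
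\[
P(\f)-B_k(\f)\geq\frac1{64}\min\Big\{1,\Big(1-\frac kn\Big)\sqrt s\Big\}.
\]
\item For every $P$, $\displaystyle\sum_{k\geq0}\ \sup_{\f\in\SL}\big(P(\f)-B_k(\f)\big)\geq H(P)-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic} the masses are $m_k(\alpha)=P(\alpha)$.

(a) Put $d=n-k$. Call a leaf $\alpha$ of $T_k$ \emph{wide} if at least $d$ coordinates are non-constant on $[\alpha]$. Any other leaf has at most $2^{d-1}$ models. So the other leaves have total mass at most $2^k2^{d-1-n}=1/2$.

Let $a\geq0$ be the largest integer with $3\cdot4^a\leq s$, so that $2^a>\sqrt s/4$. Put $r=\min\{2^a,n\}$. Choose a uniformly random set $I$ of $r$ coordinates, and then a uniformly random $S\subseteq I$. For a wide leaf $\alpha$, the set $I$ contains a coordinate which is non-constant on $[\alpha]$ with probability at least
\[
1-(1-d/n)^r\geq\tfrac12\min\{1,rd/n\}\geq\tfrac18\min\{1,d\sqrt s/n\}.
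\]
Given such an $I$, fix two models of $\alpha$ which differ on $I$. With probability $1/2$ their parities on $S$ differ. Hence, for some $S$, the parity on $S$ is non-constant on leaves of total mass at least $\frac1{32}\min\{1,d\sqrt s/n\}$. This $S$ is nonempty.

The parity of a nonempty set of at most $2^a$ variables is expressed by a sentence of length at most $3\cdot4^a-2$. This follows by induction, combining sentences $\chi,\chi'$ for two halves of the set into $(\chi\wedge\neg\chi')\vee(\neg\chi\wedge\chi')$. Let $\psi$ be such a sentence for $S$. Both $\psi$ and $\neg\psi$ have length at most $s$. By soundness and \eqref{eq:gap},
\[
\big(P(\psi)-B_k(\psi)\big)+\big(P(\neg\psi)-B_k(\neg\psi)\big)\geq\tfrac1{32}\min\{1,d\sqrt s/n\}.
\]
One of the two sentences is as required.

(b) Say that a node \emph{splits} if it has two consistent children. The model sets of the consistent nodes, with repetitions removed, form a finite binary tree. Its internal vertices correspond to the splitting nodes, and its terminal sets partition $\Omega$. If $P(x)>0$, then $\{x\}$ is a terminal set. Otherwise the atom describing $x$ would have belief $0$ at all depths. The tree is thus a prefix code for $P$, of expected length $\sum_{\alpha\text{ splits}}P(\alpha)$. The expected length of a prefix code is at least the entropy \cite{Sha}, so this sum is at least $H(P)$.

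From a splitting node $\alpha$, go right once in this tree and then left until a terminal set is reached. Pick $x_\alpha\in[\alpha]$ in that set. Distinct splitting nodes lead to distinct terminal sets, so $\sum_\alpha P(x_\alpha)\leq1$. Let $\f_k$ be a sentence which is false exactly at the points $x_\alpha$ for the splitting nodes $\alpha$ of depth $k$. These nodes are leaves of $T_k$, and none of them derives $\f_k$. By \eqref{eq:error},
\[
P(\f_k)-B_k(\f_k)\geq\sum_{\alpha\text{ splits, of depth }k}\big(P(\alpha)-P(x_\alpha)\big).
\]
Summing over $k$ completes the proof.
\end{proof}

Finally, we explain why two features of the construction in \cite{BH} had to be given up.

\begin{remark}\label{rem:variables}
Suppose that all branchings are on variables, and let $\tau=\bigwedge_{i=1}^n(p_i\vee\neg p_i)$, which has length $5n-1$. A consistent leaf of $T_k$ with $k<n$ defines a partial valuation which omits some variable. In the strong Kleene tables this valuation makes the leaf true and leaves $\tau$ undefined. The rules of $\vdash_0$ preserve truth in these tables. So $B_k(\tau)=0$ for all $k<n$, while $P(\tau)=1$. In contrast, Theorem \ref{thm:main} gives $B_{n-1}(\tau)=1-O(n^{-1/2})$.
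\end{remark}

\begin{remark}\label{rem:exact}
Let $P$ be positive on all of $\Omega$, with $P(x)\geq1/2$ for some $x$. Suppose that a DBM-sequence based on $\{*\}$ approximates $P$ and has $B_n=P$. Then each valuation is the only model of some leaf of $T_n$. So $T_n$ is complete, and each leaf of $T_{n-1}$ has exactly two models. Hence some literal $\ell$ true at $x$ is not derived by $\alpha_{n-1}(x)$, and \eqref{eq:error} gives $P(\ell)-B_{n-1}(\ell)\geq1/2$. For large $n$, this rules out any bound of the form in Theorem \ref{thm:main}(a).
\end{remark}

\section{Conclusions}\label{sec:concl}

For finite languages and unrestricted branching sentences, Theorems \ref{thm:main} and \ref{thm:lower} determine the rate in the approximation theorem of Baldi and Hosni up to absolute constants. In the worst case the error is governed by the missing fraction $1-k/n$ of the depth, times the square root of the length of the sentence. For an individual probability function the total error is governed by its entropy. One hierarchy attains both bounds.

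We have not tried to optimise the constants, and two further questions remain open. The first is the least depth at which a hierarchy with the optimal rate can always be made exact. For large $n$ it lies between $n+1$ and $2n$. The second is the best rate when the branching sentences must be short, or must be subsentences of a given set as in the tractability results of \cite{BH}. Theorem \ref{thm:lower} still applies to such sequences based on $\{*\}$, but the construction of Lemma \ref{lem:real} does not.

\end{document}
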